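\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\LDF}{\mathrm{LDF}}

\begin{document}

\title{Largest-Delay-First Channel Allocation Is Not Always Optimal:
A Counterexample and a Revenue Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cognitive radio network with too few idle channels must decide which
of its real-time users should wait. Wang, Huang, and Zhao state that
largest-delay-first (LDF) allocation maximizes the long-run average
revenue under every fixed admission threshold. We show that this
statement is false, by a counterexample with two channels and two users
that can be checked by hand. We then prove a weaker statement by a short
counting argument. With $J$ independent and statistically identical
Markovian ON/OFF channels, and with the population held at any fixed
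threshold, LDF loses at most $C_q(1+\frac34\sqrt J)$ in average revenue
per slot, where $C_q$ is the penalty for a forced termination. Finally,
for $C_q>0$ and any positive delay limit, LDF is optimal for all channel
parameters and all thresholds if and only if the per-slot completion
probability is $0$ or $1$.
\end{abstract}

\begin{IEEEkeywords}
Channel allocation, largest-delay-first, Markov decision process,
counterexample, revenue bound
\end{IEEEkeywords}

\section{Introduction}

A real-time session tolerates only a limited amount of interruption.
When licensed users reclaim their channels, it is therefore natural to
give the remaining ones to the sessions that have been interrupted the
most. Wang \emph{et al.}~\cite{WHZ} studied this largest-delay-first
(LDF) rule in a network where departing users are replaced from an
infinite backlog. Their main structural result
\cite[Proposition~3]{WHZ} asserts that LDF maximizes the long-run
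average revenue for every fixed admission threshold.

Serving the most urgent customer is optimal in several single-server
models. Panwar \emph{et al.}~\cite{PTW} and Bhattacharya and
Ephremides~\cite{BE} proved results of this kind for queues with
deadlines. For a different deadline model, Yu \emph{et al.}~\cite{YXT}
gave an instance in which no index policy is optimal, because accepting
one penalty now can avoid a larger penalty later. A similar effect
appears below.

Approximate optimality has been studied for restless
bandits~\cite{Whittle}, to which the present model is closely related.
Weber and Weiss~\cite{WW} and Verloop~\cite{Verloop} proved that certain
priority policies are asymptotically optimal under conditions that
include a global attractor assumption. Hong \emph{et al.}~\cite{HXCW}
designed other policies that lose $O(1/\sqrt N)$ per arm with $N$ arms,
under unichain and aperiodicity assumptions. Our bound has the same
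order. It concerns LDF itself, allows a Markovian number of channels,
and does not use these results.

The aim of this paper was a simpler proof of
\cite[Proposition~3]{WHZ}. \emph{That proposition is false as stated,
so it cannot be proved at full strength.} We are not aware of an earlier
correction. In the model of~\cite{WHZ}, with the population held at the
threshold, we prove the following instead.
\begin{itemize}
\item In an explicit network with two channels and two users, a
stationary policy has the same completion rate as LDF and a strictly
smaller forced termination rate (Proposition~\ref{pro:small}).
\item For every threshold, the average revenue of LDF is within
$C_q(1+\frac34\sqrt J)$ of the optimum, where $J$ is the number of
channels and $C_q$ is the termination penalty
(Proposition~\ref{pro:bound}). For fixed $C_q$, the loss per channel
thus vanishes as $J$ grows.
\item LDF is exactly optimal if the completion probability is $0$ or $1$
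(Proposition~\ref{pro:exact}). For every other completion probability,
every positive delay limit, and $C_q>0$, there are networks in which it
is not (Proposition~\ref{pro:sharp}).
\end{itemize}

Sections~\ref{sec:model} and~\ref{sec:problem} recall the model and the
optimization problem. Section~\ref{sec:analysis} gives the
counterexample and locates the error in~\cite{WHZ}.
Section~\ref{sec:guarantees} contains the corrected statements, and
Section~\ref{sec:conclusions} concludes. Two coupling proofs are in the
Appendix.

\section{System Model}\label{sec:model}

Time is slotted, and there are $J$ independent channels. Between
consecutive slots, an ON channel turns OFF with probability $p\in(0,1)$,
and an OFF channel turns ON with probability $q\in(0,1)$. The number
$m_k$ of ON channels in slot $k$ converges in law to a binomial variable
$m$ with parameters $J$ and $q/(p+q)$.

Each ON channel can serve one user. A served user completes its session
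with probability $P_f$, independently of everything else. An unserved
user accumulates one unit of delay, and is \emph{dropped} (forced to
terminate) if its total delay exceeds the limit $D=D_{\max}\ge1$.

The admission threshold is $N\ge1$. Every departing user is replaced at
the start of the next slot by a user with delay $0$. Each slot therefore
has exactly $N$ users, as in the proof of \cite[Proposition~3]{WHZ}. We
picture them as occupying $N$ \emph{seats}, which are the virtual
channels of that proof. We write
\[
s_k=\min(m_k,N),\qquad s=\min(m,N),\qquad \bar s=E\{s\}.
\]

\section{Problem Formulation}\label{sec:problem}

\subsection{The State Transition}

A policy observes the past, the current value $m_k$, and the delays
$x_1,\dots,x_N\in\{0,\dots,D\}$. It then serves at most $s_k$ seats. At
the end of the slot, seat $i$ has the value
\begin{equation}\label{eq:transition}
y_i=\begin{cases}
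0,&\text{if served and completed},\\
x_i,&\text{if served and not completed},\\
x_i+1,&\text{if unserved}.
\end{cases}
\end{equation}
The value $y_i=D+1$ is a drop, and the delay in seat $i$ at the start of
the next slot is $y_i \bmod (D+1)$.

A policy is \emph{work-conserving} if it always serves $s_k$ seats. LDF
serves the $s_k$ seats with the largest delays. Users with equal delays
are interchangeable, so its revenue does not depend on how ties are
broken.

\subsection{The Objective Function}

Let $c_k$ and $d_k$ count the completions and the drops in slot $k$.
Given constants $R_c,R_t,C_q\ge0$, the average revenue and the drop rate
of a policy $\mu$ are
\begin{align*}
V_\mu&=\limsup_{T\to\infty}\frac1T\sum_{k<T}E\{R_cc_k+R_tN-C_qd_k\},\\
\Omega_\mu&=\liminf_{T\to\infty}\frac1T\sum_{k<T}E\{d_k\}.
\end{align*}
Since $E\{c_k\}\le P_fE\{s_k\}$, we have
\begin{equation}\label{eq:revenue}
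V_\mu\le R_cP_f\bar s+R_tN-C_q\Omega_\mu,
\end{equation}
with equality for work-conserving policies. The assertion of~\cite{WHZ}
is that $V_{\LDF}\ge V_\mu$ for all $\mu$ and all
parameters.\footnote{Three conventions in~\cite{WHZ} have no effect on
our counterexamples. First, admissions there are capped at $J$ per slot,
and our examples have $N\le J$. Second, $R_t$ could be paid before
departing users are replaced. Our competing policies have the same
completion rate as LDF and a smaller drop rate, so they still win.
Third, \cite[eq.~(2)]{WHZ} treats $p$ and $q$ as the probabilities of
keeping the channel state. Under that reading, replace $(p,q)$ by
$(1-p,1-q)$.}

\section{Analysis of the LDF Policy}\label{sec:analysis}

\subsection{Delay Balance}

We begin with a slot-by-slot form of the accounting
in~\cite[eqs.~(20) and (22)]{WHZ}. Let $u_k\le s_k$ be the number of
users served in slot $k$, and let $Y_k$ be the sum of their delays.

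\begin{lemma}\label{lem:balance}
Under any policy, as $T\to\infty$,
\begin{equation}\label{eq:balance}
(D+1)\sum_{k<T}E\{d_k\}=\sum_{k<T}E\{N-u_k-P_fY_k\}+O(1).
\end{equation}
\end{lemma}

\begin{IEEEproof}
The total delay of the users in the system stays in $[0,ND]$. In slot
$k$, the unserved users add $N-u_k$ to it, the drops remove $(D+1)d_k$,
and the completions remove $P_fY_k$ in conditional expectation.
\end{IEEEproof}

Thus, for $P_f>0$, a work-conserving policy has a smaller drop rate
exactly when it has a larger long-run mean of $Y_k$. LDF maximizes $Y_k$
in each given state, but it may lead to states in which $Y_k$ is small.

\subsection{A Counterexample with Two Users}

\begin{proposition}\label{pro:small}
Let $J=N=2$, $D=4$, $0<P_f\le0.01$, and $q=1-p=\epsilon$ with
$0<\epsilon\le0.001$. Let $\nu$ be the policy that agrees with LDF with
one exception: if exactly one channel is ON and the two delays differ by
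exactly $1$, it serves the smaller delay. Then
$\Omega_\nu<\Omega_{\LDF}$, and so $V_\nu>V_{\LDF}$ whenever $C_q>0$.
\end{proposition}

\begin{IEEEproof}
Each channel is ON with probability $\epsilon$, independently over
slots. Call a slot \emph{open} if some channel is ON. Define the
\emph{class} of an unordered pair of delays as their distance on the
cycle $\mathbb Z_5$. Each of the classes $0,1,2$ has five pairs. A slot
that is not open adds $1$ modulo $5$ to both delays, and so permutes
these five pairs cyclically.

\begin{table}[t]
\caption{One ON channel and no completion ($41$ means delays $4$ and $1$)}
\label{tab:pairs}
\centering
\setlength{\tabcolsep}{4pt}
\begin{tabular}{c|c|c|c|c}
\hline
Class & Pairs & Policy & Served delay $Y$ & Next class $z'$\\
\hline
0 & 00, 11, 22, 33, 44 & both  & 0, 1, 2, 3, 4 & 1, 1, 1, 1, 1\\
1 & 10, 21, 32, 43, 40 & LDF   & 1, 2, 3, 4, 4 & 0, 0, 0, 0, 2\\
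1 & 10, 21, 32, 43, 40 & $\nu$ & 0, 1, 2, 3, 4 & 2, 2, 2, 2, 2\\
2 & 20, 31, 42, 30, 41 & both  & 2, 3, 4, 3, 4 & 1, 1, 1, 2, 2\\
\hline
\end{tabular}
\end{table}

Consider first an ideal open slot, in which one channel is ON, nobody
completes, and the pair is uniform in its class $z$. Averaging each row
of Table~\ref{tab:pairs} verifies the policy evaluation equation
\begin{equation}\label{eq:poisson}
E\{Y+h(z')\}=\gamma+h(z),\qquad z=0,1,2,
\end{equation}
where
\begin{align*}
\text{for LDF:}\quad&\gamma=\tfrac{41}{16},&
(h(0),h(1),h(2))&=(0,\tfrac9{16},\tfrac{13}8),\\
\text{for $\nu$:}\quad&\gamma=\tfrac{44}{16},&
(h(0),h(1),h(2))&=(0,\tfrac34,\tfrac32).
\end{align*}

Now condition on the history of the actual system to the end of an open
slot, with class $z$ at that time. The next open slot differs from the
ideal one in three ways, which we remove in turn.
\begin{enumerate}
\item Both channels are ON with probability
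$\epsilon/(2-\epsilon)\le\epsilon$. Since $Y+h(z')\in[0,10]$, using one
channel instead changes its mean by at most $10\epsilon$.
\item The served user completes with probability $P_f$. Since
$h\in[0,2]$, suppressing this changes the mean by at most $2P_f$.
\item The number of intervening slots is geometric with ratio
$\beta=(1-\epsilon)^2$. It is congruent to $j\in\{0,\dots,4\}$ modulo
$5$ with probability
\[
\frac{\beta^j}{1+\beta+\dots+\beta^4}\ge\frac{\beta^4}{5}
\ge\frac{1-8\epsilon}{5}.
\]
So the pair is within total variation distance $8\epsilon$ of uniform in
its class. Since now $Y+h(z')\in[0,6]$, making it uniform changes the
mean by at most $48\epsilon$.
\end{enumerate}
Hence \eqref{eq:poisson} holds in the actual system with an error of at
most $58\epsilon+2P_f\le0.078$. When we sum over successive open slots,
the terms in $h$ telescope. The long-run mean of $Y$ per open slot is
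therefore at most $\frac{41}{16}+0.078<2.65$ under LDF, and at least
$\frac{44}{16}-0.078>2.67$ under $\nu$.

Open slots have frequency $1-\beta>0$, and $Y_k=0$ in all other slots.
Both policies are work-conserving, so \eqref{eq:balance} and
\eqref{eq:revenue} complete the proof.
\end{IEEEproof}

The proof in~\cite{WHZ} infers from the definition of LDF that it
maximizes the mean delay of a completed session. This is the step
$D_c\ge D_c^{(g)}$ there. That mean equals the long-run mean of $Y_k$
divided by $\bar s$, so the step fails in the example. LDF tends to make
the two delays equal, after which both are often small. The policy $\nu$
keeps them apart, and so more often has a large delay to serve.

\section{Performance Guarantees}\label{sec:guarantees}

\subsection{Revenue Boundary}

Write $t^+=\max(t,0)$, and define
\[
\Omega_0=\frac{\big(N-(1+P_fD)\bar s\big)^+}{D+1},\quad
\bar V=R_cP_f\bar s+R_tN-C_q\Omega_0 .
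\]
The next result replaces \cite[Proposition~3]{WHZ}. It holds for all
parameter values in Sections~\ref{sec:model} and~\ref{sec:problem}.

\begin{proposition}\label{pro:bound}
For every threshold $N$ and every policy $\mu$,
\[
V_\mu\le\bar V\le
V_{\LDF}+C_q\min\Big\{P_f\bar s,\;1+\tfrac34\sqrt J\Big\}.
\]
\end{proposition}

\begin{IEEEproof}
Inserting $u_k\le s_k$ and $Y_k\le Ds_k$ into \eqref{eq:balance} gives
$\Omega_\mu\ge\Omega_0$. Inserting $u_k=s_k$ and $Y_k\ge0$ gives
$\Omega_{\LDF}\le(N-\bar s)/(D+1)\le\Omega_0+P_f\bar s$. By
\eqref{eq:revenue}, it remains to prove
\begin{equation}\label{eq:goal}
\Omega_{\LDF}\le\Omega_0+1+\tfrac34\sqrt J.
\end{equation}

Let $r=\lfloor\bar s\rfloor$. In each slot, call the first $r$ users in
the LDF service order the \emph{leaders}. In slot $k$, exactly
$a_k=(r-s_k)^+$ leaders are unserved. Let $\ell_k$ be the number of
leaders that complete, and put $b_k=(P_fr-\ell_k)^+$. Call a slot
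\emph{full} if all its leaders have delay $D$. If slot $k$ is not full,
then every user with delay $D$ is a leader, so
\begin{equation}\label{eq:notfull}
d_k\le a_k.
\end{equation}

Now let $k\ge D$ be full, and consider the window of slots
$k-D,\dots,k$. Call the $N$ users of slot $k-D$ \emph{old}. The $r$
leaders of slot $k$ are old, and they have delay at least $D-i$ in slot
$k-i$, for $0\le i\le D$. A user that is not old has delay at most
$D-i-1$ in that slot. Hence, throughout the window, all leaders and all
dropped users are old.

The old users thus include three disjoint groups: the users dropped in
the window, the leaders that complete in slots $k-D,\dots,k-1$, and the
$r-a_k$ leaders served in slot $k$. Therefore
\begin{align}
\sum_{j=k-D}^{k}d_j
&\le N-(r-a_k)-\sum_{j=k-D}^{k-1}\ell_j\notag\\
&\le N-(1+P_fD)r+\sum_{j=k-D}^{k}(a_j+b_j)\notag\\
&\le\sum_{j=k-D}^{k}(\Omega_0+1+a_j+b_j),\label{eq:window}
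\end{align}
where the last step uses $r\ge\bar s-1$ and $1+P_fD\le D+1$.

Partition the slots $0,\dots,T-1$ from the right. If the last remaining
slot is full, remove its window, and otherwise remove that slot alone.
Stop when at most $D$ slots remain. Adding \eqref{eq:notfull} and
\eqref{eq:window} over the pieces gives
\begin{equation}\label{eq:path}
\sum_{k<T}d_k\le ND+\sum_{k<T}(\Omega_0+1+a_k+b_k).
\end{equation}

Finally, a random variable $Z$ with mean zero and variance at most $J/4$
satisfies $E\{Z^+\}=\frac12E\{|Z|\}\le\frac14\sqrt J$. We use this
twice. Since $s$ is a $1$-Lipschitz function of $m$, we have
$\operatorname{Var}(s)\le\operatorname{Var}(m)\le J/4$, and so
\[
\lim_{k\to\infty}E\{a_k\}\le E\{(\bar s-s)^+\}\le\tfrac14\sqrt J.
\]
Given $a_k$, the variable $\ell_k$ is binomial with parameters
$r-a_k\le J$ and $P_f$, and so
$E\{b_k\}\le P_fE\{a_k\}+\frac14\sqrt J$. Taking expectations in
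\eqref{eq:path}, dividing by $T$, and letting $T\to\infty$
proves~\eqref{eq:goal}.
\end{IEEEproof}

The bound \eqref{eq:goal} does not hold for every work-conserving
policy. Fix $p$, $q$, $D$, and $P_f>0$, and put $\alpha=q/(p+q)$. Let
$J\to\infty$ and $N/J\to\lambda$, where
$\alpha<\lambda<(1+P_fD)\alpha$. Then $\Omega_0=0$ for large $J$, so LDF
drops $O(\sqrt J)$ users per slot. Under uniformly random allocation, a
given seat is unserved in $D+1$ given consecutive slots with stationary
probability tending to $(1-\alpha/\lambda)^{D+1}$. Each such run
contains a drop, so the drop rate is of order $J$.

\subsection{Exact Optimality}

We now determine the completion probabilities for which the original
assertion holds in every network. Both proofs are in the Appendix.

\begin{proposition}\label{pro:exact}
If $P_f\in\{0,1\}$, then LDF maximizes $V_\mu$ for every threshold and
all values of the other parameters.
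\end{proposition}

\begin{proposition}\label{pro:sharp}
Fix $0<P_f<1$, $D\ge1$, $C_q>0$, and $p=q=\frac12$. For all sufficiently
large $J$, LDF does not maximize $V_\mu$ under the threshold
$N=\lceil(2+P_f)J/4\rceil$.
\end{proposition}

Proposition~\ref{pro:sharp} covers the values $p=q=0.5$, $D=5$, and
$P_f=0.01$ used in the simulations of~\cite{WHZ}, but it requires many
channels. The losses that we exhibit are very small, and they do not
contradict those simulations.

\section{Conclusions}\label{sec:conclusions}

LDF is not optimal under every admission threshold, even with two users
and memoryless channels. For $C_q>0$, exact optimality in all networks
of the model holds only when $P_f$ is $0$ or $1$. For general $P_f$,
counting the users present $D$ slots earlier shows that LDF loses at
most $C_q(1+\frac34\sqrt J)$ per slot. We have not characterized the
individual networks with $0<P_f<1$ in which LDF is optimal. We have also
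not examined \cite[Proposition~4]{WHZ}, which is presented as a
corollary of the false statement and so needs a separate justification.

\appendix

\subsection{A Lemma for Propositions \ref{pro:exact} and \ref{pro:sharp}}

We generate completions by independent coins, one for each seat and
slot, with success probability $P_f$. A coin is used only if its seat is
served.

\begin{lemma}\label{lem:seat}
Suppose that two copies of a seat end a slot with values $y\le y'$ in
\eqref{eq:transition}, and are afterwards served in the same slots with
the same coins. Count the drops from the present slot to any later slot,
inclusive. Then the count of the second copy minus that of the first is
$0$ or $1$.
\end{lemma}

\begin{IEEEproof}
The copies agree after their next completion. Let $n$ be the number of
later slots in the counted interval that are unserved and precede any
such completion. Until then, the counts are
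$\lfloor(y+n)/(D+1)\rfloor$ and $\lfloor(y'+n)/(D+1)\rfloor$, and
$0\le y'-y\le D+1$.
\end{IEEEproof}

\subsection{Proof of Proposition \ref{pro:exact}}

The case $P_f=0$ follows from Proposition~\ref{pro:bound}. Let $P_f=1$,
and fix a horizon $T$. Let $W_k(y,m_k)$ be the least expected number of
drops in slots $k,\dots,T-1$, given $m_k$ and the vector $y$ at the end
of slot $k$. This function is symmetric in $y$. It is also
non-decreasing in each coordinate, by Lemma~\ref{lem:seat}: a system
with a smaller vector can simulate an optimally controlled system with a
larger vector, and serve the same seats.

Since $P_f=1$, we have $y_i=0$ for a served seat and $y_i=x_i+1$ for an
unserved seat. LDF leaves as few seats unserved as possible, and these
have the smallest delays. It therefore minimizes every coordinate of the
sorted vector $y$, and hence minimizes $W_k$. By backward induction, LDF
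minimizes the expected number of drops over every horizon. Now
apply~\eqref{eq:revenue}.\hfill\IEEEQED

\subsection{Proof of Proposition \ref{pro:sharp}}

The idea is to accept one drop in a state where LDF is about to suffer
two. Take $J$ large enough that $3\le N\le J$. The counts $m_k$ are
i.i.d. Under a work-conserving policy, a slot in which $m_k\ge N$ and
all $N$ coins succeed resets every delay to $0$. Such slots divide time
into cycles with i.i.d.\ geometric lengths.

With positive probability, a cycle begins with the channel counts
\[
N-1,\ \underbrace{0,\dots,0}_{D-1},\ 1.
\]
Call such a cycle \emph{special}, and number the last of these slots
$0$. Under LDF, slot $0$ starts with one seat, say $A$, at delay $D$,
and all other seats at delay $D-1$. Let $B$ be one of the other seats.
Let LDF break ties against $A$ and $B$ in slot $1$, and in their favor
for the rest of the cycle.

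The policy $\mu$ simulates this LDF system and serves the same seats,
except that in slot $0$ of a special cycle it serves $B$ instead of $A$.
We couple the two systems by using the same coins. In slot $0$, the one
served user of each system uses a common coin $\xi\in\{0,1\}$, where $1$
means success. Thus $\mu$ observes every coin that its simulation needs,
and it is admissible and work-conserving. The systems can differ only in
seats $A$ and $B$, and they agree again at the end of the cycle.

Condition on a special cycle, and let $\Delta$ be its number of drops
under LDF minus its number under $\mu$. At the end of slot $0$, the
value under $\mu$ is larger in seat $A$ and smaller in seat $B$. So
$\Delta\ge-1$ by Lemma~\ref{lem:seat}. For a positive integer $K$, let
$G$ be the event that
\begin{enumerate}
\item $m_k\le N-2$ for $1\le k\le K+1$;
\item $c_k\ge N-m_{k+1}+2$ for $1\le k\le K$;
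\item each of $A$ and $B$ has a successful coin in one of the slots
$2,\dots,K+1$.
\end{enumerate}
As $J\to\infty$, we have $N/J\to\frac12+\frac14P_f$. For each fixed
$k\ge1$, we also have $m_k/J\to\frac12$ and $c_k/J\to\frac12P_f$ in
probability. For fixed $K$, conditions 1 and 2 therefore hold with
probability tending to $1$. Condition 3 fails with probability at most
$2(1-P_f)^K$. Choosing $K$ large and then $J$ large, we obtain
$P\{G^c\}<(1-P_f)/2$.

Suppose that $G$ occurs. By condition 1, the cycle does not end in slots
$1,\dots,K+1$. In slot $1$, the other $N-2$ seats have delay $D$, so $A$
and $B$ are unserved. LDF then drops the user in $B$, and also the user
in $A$ unless $\xi=1$. In slots $0$ and $1$, these two seats thus have
$2-\xi$ drops under LDF. Under $\mu$ they have exactly one, namely that
of $A$ in slot $0$, because both start slot $1$ with delay at most
$D-1$.

In each slot $k=2,\dots,K+1$, condition 2 provides at least $N-m_k$
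seats other than $A$ and $B$ with delay $0$. So $A$ and $B$ are served
in all these slots and have no drops in either system. By condition 3,
the two systems agree after slot $K+1$. Hence $\Delta=1-\xi$ on $G$, and
\[
E\{\Delta\}\ge E\{1-\xi\}-2P\{G^c\}=1-P_f-2P\{G^c\}>0.
\]
In all other cycles the systems coincide. The renewal-reward theorem now
gives $\Omega_\mu<\Omega_{\LDF}$, and \eqref{eq:revenue} gives
$V_\mu>V_{\LDF}$.\hfill\IEEEQED

The policy $\mu$ uses memory. A Markov decision process with finitely
many states and actions has a deterministic stationary policy that is
average-optimal among all policies~\cite[Ch.~9]{Puterman}. Some
stationary policy therefore also earns more than LDF in these networks.

\end{document}
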